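# Truncated Gains and Greedy Tree Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the guarantee stated by Satpathi, Baldassarre and Cevher for greedy maximization of a monotone submodular function under a monotone submodular budget. As printed, the guarantee is false, and so is the factor $1-1/e$ derived from it for tree sparsity: a tree with seven nodes refutes both. The formula becomes the classical bound of Conforti and Cornuéjols once it uses the curvature of the objective throughout and its exponent is the largest size at which all sets are feasible. We give a short proof of this corrected bound and show that it is tight. The proof truncates the greedy gains at one level, which removes the linear programs and the separate induction used in earlier proofs. For trees of height $h$ and budget $K$, with $H=\min(h,K)\ge2$, we show that the same algorithm has approximation factor $1/(H-1)$, and that no better function of $H$ holds for all trees.**

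## I. Introduction

Many structured sparsity models ask for a heavy set of variables that is a union of prescribed groups and has at most $K$ elements. Satpathi, Baldassarre and Cevher [1] treat this task as submodular maximization under a submodular budget. Their only theorem, which they attribute to Iyer and Bilmes [2], bounds the approximation factor of a greedy algorithm in terms of curvature. From it they deduce their main claim, a factor of $1-1/e$ for tree sparsity.

Neither statement can be proved at its printed strength, because both are false (Section II-C). We prove a corrected theorem instead, and show that it is the best possible in terms of its parameters.

The corrected bound is not new. Its formula is due to Conforti and Cornuéjols [3], who refined the analysis of Nemhauser, Wolsey and Fisher [4]. At curvature one, the short recursion of [4] proves it. At smaller curvature, that recursion breaks down whenever the algorithm selects an element of the optimal solution. The proof in [3], like its extensions in [5], [6], handles this by writing a linear program for each possible pattern of overlap and comparing the programs. More recently, Neagu, Pemmaraju and Adhikari [7] use a recursion for the runs that avoid the optimum and a separate induction for the others. Chen and Kuhnle [8] give a short proof with the curvature parameter raised to at least one, and refer to [3] for smaller values.

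Our contribution is a proof in which one recursion covers every run and every curvature (Section III). It starts from the same elementary inequality as [3], which we rederive. We then truncate all gains at a common level, and the size of the overlap cancels. We have not seen this step in earlier work.

Finally, we determine the true factor of the algorithm for tree sparsity (Section IV). On complete regular trees, its worst case over weights and budgets is of the order of the inverse height. This is a limitation of the algorithm and not of the problem, for which other methods obtain a factor $1-\varepsilon$ in nearly linear time [9].

## II. Foundations

### A. Notation and basics

Let $f$ and $g$ be monotone submodular functions on a finite universe $\mathcal U$, with $f(\emptyset)=g(\emptyset)=0$, and write $g(j|\mathcal S)=g(\mathcal S\cup j)-g(\mathcal S)$. The total curvature of $g$ is
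$$\kappa_g=1-\min_{j:\,g(j)>0}\frac{g(j|\mathcal U\setminus j)}{g(j)}\in[0,1],$$
and $\kappa_f$ is defined in the same way. By submodularity,
$$g(j|\mathcal S)\ge(1-\kappa_g)\,g(j)\qquad\text{for all } j\notin\mathcal S. \tag{1}$$

Given a budget $b>0$, a set $\mathcal S$ is *feasible* if $f(\mathcal S)\le b$. We seek a feasible set $\mathcal S^*$ that maximizes $g$. Elements that are infeasible on their own play no role and are discarded. We assume that $g(\mathcal S^*)>0$.

The greedy algorithm, which is algorithm (4) of [1], starts from $\mathcal S_0=\emptyset$. An element is *available* if it is not yet selected and its addition preserves feasibility. Step $t$ adds an available element $s_t$ of largest gain $\rho_t=g(s_t|\mathcal S_{t-1})$ to form $\mathcal S_t$, with ties broken arbitrarily. When nothing is available, the algorithm returns its current set $\widehat{\mathcal S}$.

Three integers describe the constraint:

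- $C_f$ is the largest size of a feasible set.
- $c_f$ is the smallest size of a maximal feasible set.
- $d_f$ is the largest $k\le|\mathcal U|$ such that every set of $k$ elements is feasible.

They satisfy $1\le d_f\le c_f\le C_f$.

### B. The tree approximation problem

Consider a rooted tree whose nodes have weights $w_i\ge0$. The group $\mathcal G_i$ is the set of nodes on the path from the root to $i$, and the universe consists of the groups. For a family $\mathcal S$ of groups, $f(\mathcal S)$ is the number of nodes it covers and $g(\mathcal S)$ is their total weight. The budget is an integer $K$, so we seek the heaviest rooted subtree with at most $K$ nodes. The height $h$ is the largest size of a group.

### C. A counterexample

Theorem 1 of [1] asserts that the greedy algorithm has approximation factor
$$\frac1{\kappa_g}\left(1-\left(\frac{C_f-\kappa_f}{C_f}\right)^{c_f}\right)\ge\frac1{C_f}. \tag{2}$$
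The inner $\kappa_f$ appears to be a misprint for $\kappa_g$, since a cardinality constraint has $\kappa_f=0$ and makes the left side vanish. The following example refutes the claim under either reading.

Take the complete binary tree with seven nodes, numbered breadth first, with
$$K=3,\qquad \mathbf w=(1,10,10,1,0,0,0).$$
The group $\mathcal G_1=\{1\}$ has positive size and weight but adds nothing to the other groups, so $\kappa_f=\kappa_g=1$. A maximal feasible family covers exactly three nodes and consists of the three groups that end at them, so $C_f=c_f=3$. Thus (2) promises a factor of $19/27$.

The unique heaviest group is $\mathcal G_4=\{1,2,4\}$, of weight $12$. The algorithm selects it and exhausts the budget. However, the subtree $\{1,2,3\}$ has weight $21$, and
$$\frac{12}{21}<1-\frac1e<\frac{19}{27}.$$

The algorithm does make $c_f=3$ selections. After the first one, though, the optimal group $\mathcal G_3$ is unavailable, so the remaining gains cannot be compared with it. The exponent must count steps in which the budget does not interfere.

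## III. The greedy guarantee

### A. The corrected theorem and its proof

**Theorem 1.** *In the setting of Section II-A, every run of the greedy algorithm satisfies $g(\widehat{\mathcal S})\ge\sigma\,g(\mathcal S^*)$, where*
$$\sigma=\frac1{\kappa_g}\left(1-\left(\frac{C_f-\kappa_g}{C_f}\right)^{d_f}\right)\ge\frac1{C_f}.$$
*For $\kappa_g=0$, the expression is read as its limit $d_f/C_f$.*

*Proof.* Put $m=C_f$, $k=d_f$, $\kappa=\kappa_g$ and $q=1-\kappa/m$. Then
$$\sigma=\frac{1+q+\dots+q^{k-1}}{m}\in\left[\frac1m,\,1\right].$$
By monotonicity it suffices to show $g(\mathcal S_k)\ge\sigma g(\mathcal S^*)$, and we may assume $g(\mathcal S_k)<g(\mathcal S^*)$.

Fix $0\le t<k$ and let $r=|\mathcal S_t\cap\mathcal S^*|<m$. As in [3, Lemma 5.1],
$$g(\mathcal S^*)+(1-\kappa)\sum_{i\le t,\ s_i\notin\mathcal S^*}\rho_i\;\le\; g(\mathcal S^*\cup\mathcal S_t)\;\le\; g(\mathcal S_t)+(m-r)\rho_{t+1}. \tag{3}$$
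For the first inequality, add the elements $s_i\notin\mathcal S^*$ to $\mathcal S^*$ one at a time, and use (1) and $g(s_i)\ge\rho_i$. For the second, note that $\mathcal S^*\setminus\mathcal S_t$ has at most $m-r$ elements. Each is available because $t<d_f$, so each has gain at most $\rho_{t+1}$.

Now choose a level $\theta>0$, independent of $t$, such that
$$g(\mathcal S^*)=m\theta+E,\qquad\text{where } E=\sum_{i\le k}\max(\rho_i-\theta,\,0).$$
Such a level exists because $m\theta+E$ is continuous in $\theta$, equals $g(\mathcal S_k)$ at zero, and tends to infinity. Let
$$T_t=\sum_{i\le t}\min(\rho_i,\theta).$$
Then $g(\mathcal S_t)\le T_t+E$, with equality for $t=k$. The sum in (3) omits $r$ indices, so it is at least $T_t-r\theta$. Substituting into (3) and cancelling $E$ gives
$$m\theta+(1-\kappa)(T_t-r\theta)\le T_t+(m-r)\rho_{t+1}.$$
Rearranging, and then using $T_t\le m\theta$, we get
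$$(m-r)(\theta-\rho_{t+1})\;\le\;\kappa\,(T_t-r\theta)\;\le\;(m-r)\,\frac{\kappa T_t}{m}.$$
The factor $m-r$ cancels. Hence $\min(\rho_{t+1},\theta)\ge\theta-\kappa T_t/m$, that is,
$$T_{t+1}\ge\theta+qT_t .$$
Since $T_0=0$, this gives $T_k\ge\sigma m\theta$, and therefore
$$g(\mathcal S_k)=T_k+E\ge\sigma(m\theta+E)=\sigma\,g(\mathcal S^*).\qquad\blacksquare$$

The proof applies to any $k\le C_f$ such that the run has at least $k$ steps and no unselected element of $\mathcal S^*$ is unavailable at any of the first $k$. The exponent $c_f$ of [1] is therefore valid under that extra hypothesis with $k=c_f$. This holds for a cardinality constraint, where we recover the factor $(1-e^{-\kappa_g})/\kappa_g$ of [3]. The bound $1/C_f$ alone also appears in [10].

### B. Tightness

The next result shows that $d_f$ cannot be replaced by anything larger, even if all maximal feasible sets have the same size. The objective is adapted from the tight example of [3]; see also [6].

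**Proposition 2.** *For all integers $1\le k\le m$ and all $\kappa\in[0,1]$, there is an instance with $C_f=c_f=m$, $d_f=k$ and $\kappa_g=\kappa$ on which some greedy run has ratio exactly $\sigma$.*

*Proof.* Let $\mathcal U$ be the disjoint union of $\mathcal A=\{a_1,\dots,a_m\}$ and a set $\mathcal B$ of size $m$. Call a set *allowed* if it has at most $m$ elements and does not contain all of $a_1,\dots,a_k$ together with an element of $\mathcal B$. Subsets of allowed sets are allowed.

Define $f(\mathcal S)=1-2^{-|\mathcal S|}$ on allowed sets and $f(\mathcal S)=1$ on the others. This function is normalized and monotone. Its gains lie in $[2^{-|\mathcal S|-1},2^{-|\mathcal S|}]$ at an allowed set $\mathcal S$ and vanish at all other sets, so it is submodular. With $b=1-2^{-m}$, the feasible sets are exactly the allowed ones, and $d_f=k$. An allowed set extends to size $m$ within $\mathcal A$ if it misses $\mathcal B$, and by elements of $\mathcal B$ otherwise. Hence $C_f=c_f=m$.

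With $q=1-\kappa/m$, put
$$u(\mathcal S)=|\mathcal S\cap\mathcal B|,\qquad v(\mathcal S)=\sum_{i\le k,\ a_i\in\mathcal S}q^{i-1},\qquad g=u+v-\frac{\kappa}{m}\,uv .$$
The gain of $a_i$ is $q^{i-1}(1-\kappa u/m)$ for $i\le k$, and zero for $i>k$. The gain of an element of $\mathcal B$ is $1-\kappa v/m\ge q^k\ge1-\kappa$. All gains are nonnegative and nonincreasing in $\mathcal S$, so $g$ is monotone and submodular. They also show that $\kappa_g=\kappa$, with the minimum attained at $a_1$.

After $a_1,\dots,a_t$ have been selected, with $t<k$, the largest gain is $q^t$, and $a_{t+1}$ attains it. The algorithm may thus select $a_1,\dots,a_k$, after which no element of $\mathcal B$ is available. It ends with value $\sigma m$, while $\mathcal B$ is feasible with value $m$. The ratio is at most $\sigma$, and Theorem 1 gives equality. $\blacksquare$

## IV. Hierarchical sparsity

We now replace the claimed factor $1-1/e$ with the correct one. The exchange argument below is the standard one for greedily choosing a fixed number of paths in a tree; see, e.g., [11].

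**Theorem 3.** *Consider the problem of Section II-B, and let $H=\min(h,K)\ge2$.*

1. *Every greedy run satisfies $g(\widehat{\mathcal S})\ge g(\mathcal S^*)/(H-1)$.*
2. *For every $H\ge2$ and $\varepsilon>0$, there is an instance with $h=K=H$ on which every run has ratio at most $(1+\varepsilon)/(H-1)$.*
3. *For every complete $D$-regular tree with $D\ge2$, every $2\le K\le h$ and every $\varepsilon>0$, there are weights on which every run has ratio at most $2(1+\varepsilon)/K$.*

*Proof.* *Part 1.* Let $\mathcal O$ consist of the $L$ groups that end at the leaves of an optimal subtree, and let $p$ be the largest size of these groups. The longest one contains $p-1$ non-leaves, so $L\le K-p+1$.

Put $k=\lceil L/(H-1)\rceil\le L$. For $t<k$ we have $t(H-1)\le L-1\le K-p$. Every selected group has at most $H$ nodes and contains the root. Hence $\mathcal S_t$, together with any one member of $\mathcal O$, covers at most $p+t(H-1)\le K$ nodes. The run therefore has at least $k$ steps, and
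$$g(o|\mathcal S_t)\le\rho_{t+1}\qquad\text{for all } o\in\mathcal O,\ t<k. \tag{4}$$

We construct families $\mathcal O=\mathcal O_0\supset\dots\supset\mathcal O_k$ with $|\mathcal O_t|=L-t$ and $g(\mathcal S_t\cup\mathcal O_t)\ge g(\mathcal O)$. Given $\mathcal O_t$, count only the weight of nodes not covered by $\mathcal S_t$. Choose $o\in\mathcal O_t$ whose common initial segment $P$ with the path $s_{t+1}$ is longest. By (4), $s_{t+1}\setminus P$ is at least as heavy as $o\setminus P$. By the choice of $o$, it is also disjoint from every member of $\mathcal O_t$. Replacing $o$ by $s_{t+1}$ thus loses no weight, and we take $\mathcal O_{t+1}=\mathcal O_t\setminus\{o\}$.

By (4) and submodularity, each $o\in\mathcal O_k$ has $g(o|\mathcal S_k)\le\min_{i\le k}\rho_i\le g(\mathcal S_k)/k$. It follows that
$$g(\mathcal S^*)\le g(\mathcal S_k\cup\mathcal O_k)\le\left(1+\frac{L-k}{k}\right)g(\mathcal S_k)\le(H-1)\,g(\widehat{\mathcal S}).$$

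*Parts 2 and 3.* Suppose that a rooted subtree $R$ has $K$ nodes and $L$ leaves, and that some group $\mathcal G_i$ of size $K$ contains a leaf of $R$. Give weight $1$ to the leaves of $R$ and weight $0$ to all other nodes, then add $\varepsilon$ to $w_i$. The group $\mathcal G_i$ weighs $1+\varepsilon$, and every other feasible group weighs at most $1$. The algorithm selects $\mathcal G_i$ and exhausts the budget, so its ratio is at most $(1+\varepsilon)/L$.

For part 2, let $R$ be a root with $K-1$ children, and extend one branch to a path with $K$ nodes. Then $L=K-1$. For part 3, let $R$ consist of the first $K$ nodes in breadth-first order. It has $\lceil(K-1)/D\rceil\le K/2$ non-leaves, so $L\ge K/2$. The required group exists because the tree is complete and $K\le h$. $\blacksquare$

Taking $K=h$ in part 3, the worst-case factor over all weights and budgets on a complete $D$-regular tree of height $h\ge2$ lies between $1/(h-1)$ and $2/h$. For a tree with $N$ nodes, it is therefore $\Theta(1/\log_D N)$.
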